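# Generic Identifiability of Underdetermined and Noisy Quaternion ICA From Second-Order Statistics

Claude

*Autonomous unpublished manuscript*

***Abstract*—The known conditions for identifying the quaternion independent component analysis (ICA) model from second-order statistics (SOS) require noiseless data and no more sources than sensors. This paper removes both requirements for generic mixing matrices and generic source covariances. With $n\geq7$ sensors and no noise, the covariance matrix and the three complementary covariance matrices identify a generic mixture of $m$ sources if and only if $m\leq2n-3$. For $n=2,3,4$, the exact bound is $2n-2$. For $n=5,6$, only the case $m=2n-2$ is left undecided, and there the number of solutions is generically finite. If the sensors are corrupted by independent proper noises with unknown and possibly different powers, a generic mixture of up to $2n-3$ sources remains identifiable for $n\geq4$, and this bound is exact for $n\geq5$. All the sources may be Gaussian and temporally white. The proofs rest on an explicit cyclic configuration of sources and use no computer calculations.**

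***Index Terms*—Blind identification, generic uniqueness, independent component analysis (ICA), properness, quaternions, second-order statistics, underdetermined mixtures.**

## I. Introduction

A quaternion random vector has richer second-order statistics (SOS) than a complex one, because its covariance matrix is accompanied by three complementary covariance matrices instead of one [2]. Vía, Palomar, Vielva, and Santamaría [1] used this fact for independent component analysis (ICA). Their main theorem states that a noiseless mixture with a full-column rank mixing matrix is determined by its SOS, up to permutations and scale factors, unless two sources have rotationally equivalent properness profiles.

The rank assumption limits the number $m$ of sources to the number $n$ of sensors. A parameter count suggests that more is possible. The SOS consist of $2n(4n+1)$ real numbers, and each source accounts for only $4n+6$ of them, which leaves room for almost $2n$ sources. However, a count does not prove that the parameters are locally determined, and even less that they are globally unique. This paper proves that the count gives the true generic limit, apart from two small cases in which we only obtain finitely many solutions. It also treats sensor noise, which was left as an open problem in [1, footnote 13].

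### A. Main Contributions of the Paper

The results are stated in Section III. They hold for generic mixing matrices and source covariances, that is, outside the zero set of a nonzero polynomial.

Theorem 1 concerns noiseless mixtures. It gives the following values for the largest number of generically identifiable sources.

| Sensors $n$ | 2 | 3 | 4 | 5 | 6 | $n\geq7$ |
|---|---|---|---|---|---|---|
| Covered by [1] | 2 | 3 | 4 | 5 | 6 | $n$ |
| Largest possible (Theorem 1) | 2 | 4 | 6 | 7 or 8 | 9 or 10 | $2n-3$ |

Theorem 2 adds an independent proper noise of unknown power to each sensor. For $n\geq4$, up to $2n-3$ sources are identified together with the $n$ noise powers, and for $n\geq5$ this bound cannot be increased. Corollary 1 turns these uniqueness results, for $n\geq3$, into a global Lipschitz bound.

Section IV contains the construction behind the proofs. After extending the parameters to the complex field, we link the sources in a cycle. The linear equations that govern uniqueness then involve only neighboring sources, and they can be solved by hand for every $n$.

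### B. Relationship With Previous Works

The closest result is [1, Theorem 1]. For noiseless mixtures with full column rank, it is more precise than a generic statement, because it describes the exceptional models. Later work on quaternion ICA includes non-Gaussian contrasts [5] and simultaneous diagonalization of the four covariance matrices [6]. We know of no earlier result that identifies this model from its SOS when $m>n$.

In the complex case, the conditions of Eriksson and Koivunen [3, Theorem 7] admit Gaussian sources only under full column rank. In the real case, Wang and Seigal [4] characterize the identifiable underdetermined mixtures, which contain at most one Gaussian source. Second-order results for underdetermined mixtures such as [7], [8] use several time-lagged covariance matrices, and so they do not apply to white sources.

Our problem can be seen as a structured block term decomposition [9]. Uniqueness conditions are also available for quaternion polyadic decompositions. Those of [10] concern a model with a real middle factor, and that of [11, Theorem 1] needs a slice whose rank equals the number of terms. Neither covers the present setting.

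The general method is not ours. Proving generic uniqueness through tangent spaces and contact loci goes back to Terracini's lemma and to [12], [13], and the Hessian test is due to Chiantini, Ottaviani, and Vannieuwenhoven [14, Propositions 2.3 and 2.4]. Lemma 2 adapts that test to our model. The treatment of noise is related in spirit to generic identification in factor analysis [15] and to the study of projections that fail to be birational [16]. The new ingredients are the cyclic configuration and the verification of the test on it, up to the exact threshold and for all $n\geq7$ at once.

### C. Notation

Matrices and column vectors are boldfaced. The vectors $\mathbf e_i$ form the standard basis of the space at hand, $\otimes$ is the Kronecker product, $\mathrm{vec}$ stacks columns, $\|\cdot\|$ is the Frobenius norm, and $\delta_{k,l}$ is the Kronecker delta. A complex square matrix $\mathbf M$ is identified with the bilinear form $M(\mathbf x,\mathbf y)=\mathbf x^{\mathrm T}\mathbf M\mathbf y$, with no conjugation. All random variables have zero mean and finite variance.

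## II. Preliminaries

### A. Real and Complex Representations

Let $\{1,\eta,\eta',\eta''\}$ be the usual basis of the quaternions $\mathbb H$, and identify $\mathbb C$ with the plane $\{1,\eta\}$. For $\mathbf x\in\mathbb H^n$, the vector $\mathbf r_{\mathbf x}\in\mathbb R^{4n}$ lists the four real components of each entry in turn. For $\mathbf a\in\mathbb H^n$, we write $\mathbf L(\mathbf a)\in\mathbb R^{4n\times4}$ for the matrix of the map $s\mapsto\mathbf as$. If $\mathbf a\neq\mathbf0$, its range is the *quaternion line* $\mathbf a\mathbb H$.

The map

$$\chi(\alpha+\eta'\beta)=\begin{bmatrix}\alpha&-\beta^*\\ \beta&\alpha^*\end{bmatrix},\qquad\alpha,\beta\in\mathbb C$$

preserves sums and products [17]. Applied to each entry, it gives $\chi(\mathbf x)\in\mathbb C^{2n\times2}$. The vector $\mathbf z_{\mathbf x}=\mathrm{vec}\,\chi(\mathbf x)$ satisfies

$$\mathbf z_{\mathbf x}=\mathbf J_n\mathbf r_{\mathbf x},\qquad\mathbf z_{\mathbf as}=(\mathbf I_2\otimes\chi(\mathbf a))\,\mathbf z_s\tag{1}$$

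for a fixed invertible matrix $\mathbf J_n\in\mathbb C^{4n\times4n}$.

### B. Second-Order Statistics and Properness

Knowing the covariance and the three complementary covariance matrices of $\mathbf x$ is the same as knowing $\mathbf C_{\mathbf x}=E\,\mathbf r_{\mathbf x}\mathbf r_{\mathbf x}^{\mathrm T}$ [2]. A scalar $w$ of power $\sigma^2$ is $\mathbb Q$-*proper* if $\mathbf C_w=(\sigma^2/4)\mathbf I_4$.

The *properness profile* of a scalar $s$ has the three entries $\psi_{s,\nu}=E\,s\nu s^*/E|s|^2$, with $\nu\in\{\eta,\eta',\eta''\}$. Two profiles are *rotationally equivalent* if a single map $\psi\mapsto q\psi q^{-1}$ takes one to the other [1].

### C. Generic Properties

A property of the points of an irreducible complex variety is *generic* if it holds on a nonempty Zariski open set. We use the following standard facts [18].

- Finitely many generic properties hold simultaneously at a generic point.
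- If a polynomial map between irreducible varieties has dense image, this image contains a nonempty open set. At a generic point, the differential is then surjective and the dimension of the fiber is the difference of the two dimensions.
- The rank of a polynomial matrix is maximal at a generic point.

## III. ICA Problem and Identifiability Conditions

### A. Problem Formulation

Consider the model

$$\mathbf x=\mathbf A\mathbf s+\mathbf w,\qquad\mathbf A=[\mathbf a_1,\ldots,\mathbf a_m]\in\mathbb H^{n\times m}$$

where all the entries of $\mathbf s$ and $\mathbf w$ are mutually independent. In the *noiseless model*, it is known that $\mathbf w=\mathbf0$. In the *noisy model*, each $w_i$ is $\mathbb Q$-proper with unknown power $\sigma_i^2\geq0$. Writing $\mathbf C_k=\mathbf C_{s_k}$, the SOS are

$$\mathbf C_{\mathbf x}=\sum_{k=1}^m\mathbf G_k+\tfrac14\,\mathrm{diag}(\sigma_1^2,\ldots,\sigma_n^2)\otimes\mathbf I_4,\qquad\mathbf G_k=\mathbf L(\mathbf a_k)\mathbf C_k\mathbf L(\mathbf a_k)^{\mathrm T}.\tag{2}$$

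We call $\mathbf G_k$ the *contribution* of the $k$th source.

*Definition 1 (Identifiability):* A *candidate* is any model of the same kind, noiseless or noisy, with at most $m$ sources. No rank condition is imposed on its mixing matrix or source covariances, and missing sources count as zero contributions. A *solution* is a candidate with the same SOS as the true model. Two solutions are *equivalent* if they have the same noise powers and, up to order, the same contributions. The model is *identifiable* if all its solutions are equivalent.

If $\mathbf a_k\neq\mathbf0$ and $\mathbf C_k$ is positive definite, the range of $\mathbf G_k$ is $\mathbf a_k\mathbb H$. Thus, $\mathbf G_k$ determines $\mathbf a_k$ and the SOS of $s_k$ up to the change $(\mathbf a_k,s_k)\mapsto(\mathbf a_kq,q^{-1}s_k)$. Equivalence therefore amounts to the usual permutation and scale ambiguities.

*Definition 2 (Generic Model):* A statement holds for a *generic model* if it holds for all $(\mathbf A,\mathbf C_1,\ldots,\mathbf C_m)$ with positive definite $\mathbf C_k$ outside the zero set of a nonzero real polynomial. In particular, it holds with probability one when these parameters are drawn from a density.

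The contributions with $\mathbf a_k\neq\mathbf0$ and positive definite $\mathbf C_k$ form a submanifold $\mathcal M$ of the symmetric matrices. A point of $\mathcal M$ consists of a quaternion line ($4n-4$ parameters) and a positive definite covariance on it (10 parameters). Hence, $\mathcal M$ has dimension

$$d=4n+6.$$

### B. Identifiability Conditions

For $n\geq2$, the parameter count gives the number

$$m_*(n)=\left\lfloor\frac{2n(4n+1)}{4n+6}\right\rfloor=\left\lfloor2n-\frac52+\frac{15}{4n+6}\right\rfloor=\begin{cases}2n-2,&2\leq n\leq6\\2n-3,&n\geq7.\end{cases}$$

*Theorem 1 (Noiseless Identifiability):* Consider a generic noiseless model with $n\geq2$ sensors and $m$ sources.

- (a) If $m\leq m_*(n)$ and $(n,m)\notin\{(5,8),(6,10)\}$, the model is identifiable.
- (b) If $(n,m)\in\{(5,8),(6,10)\}$, it has finitely many inequivalent solutions.
- (c) If $m>m_*(n)$, it has a continuum of solutions whose mixing matrices are not related by permutations and quaternion scale factors.

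*Proof:* See Appendix A. ∎

*Theorem 2 (Noisy Identifiability):* Consider a generic noisy model with $n$ sensors and $m$ sources.

- (a) If $n\geq4$ and $m\leq2n-3$, the model is identifiable for all values of the noise powers.
- (b) If $n\geq5$, $m\geq2n-2$, and the noise powers are positive, the conclusion of Theorem 1(c) holds.

*Proof:* See Appendix B. ∎

*Corollary 1 (Global Stability):* Consider a generic model as in Theorem 1(a) with $n\geq3$, or as in Theorem 2(a). There is a constant $\kappa$, which depends on the model, such that every candidate satisfies

$$\min_\pi\sum_{k=1}^m\|\hat{\mathbf G}_{\pi(k)}-\mathbf G_k\|+\sum_{i=1}^n|\hat\sigma_i^2-\sigma_i^2|\leq\kappa\,\|\hat{\mathbf C}_{\mathbf x}-\mathbf C_{\mathbf x}\|\tag{3}$$

where hats refer to the candidate and $\pi$ ranges over permutations.

*Proof:* Let $\varepsilon$ be the left side of (3) and $\Delta=\|\hat{\mathbf C}_{\mathbf x}-\mathbf C_{\mathbf x}\|$. Identifiability gives $\varepsilon=0$ when $\Delta=0$. Suppose that $\varepsilon/\Delta\to\infty$ along a sequence of candidates. All terms in (2) are positive semidefinite, so each is bounded by the trace of their sum. This gives $\varepsilon=O(1+\Delta)$. Hence $\Delta\to0$, and the contributions and noise powers stay bounded.

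The set of all contributions is closed, because the space of quaternion lines is compact. A subsequence therefore converges to a solution, which is the true model after reordering. Its contributions eventually have rank four and so lie in $\mathcal M$. Appendices A and B show that (2), as a function of the points $\mathbf G_k\in\mathcal M$ and of the unknown noise powers, has an injective differential at a generic model. Thus $\varepsilon=O(\Delta)$ along the subsequence, which is a contradiction. ∎

In particular, for $T$ i.i.d. observations with finite fourth moments, any global least squares fit of (2) to the sample covariance has an error of order $T^{-1/2}$ in probability.

*Remark 1:* There is no complex analog of these results. A complex source accounts for $2n+1$ real parameters and the complex SOS have $n(2n+1)$, so the corresponding count stops at $m=n$.

*Remark 2:* For $m>n$, genericity cannot be replaced by the condition of [1] that the profiles be pairwise rotationally inequivalent. Consider the sources with $\psi_{s,\eta'}=\psi_{s,\eta''}=0$, that is, those whose covariance is invariant under $s\mapsto s\eta$. Then $\mathbf C_{\mathbf x}$ has the same invariance, so it corresponds to a Hermitian $2n\times2n$ matrix and has $4n^2$ parameters. Each contribution has $(4n-4)+4=4n$ parameters. By the argument for Theorem 1(c), almost every model of this family with $m>n$ is unidentifiable. Yet the rotation invariants $|\psi_{s_k,\eta}|$ are almost always distinct.

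*Remark 3:* When $m>n$, the realizations of the sources cannot be recovered by inverting $\mathbf A$. What is identified is the mixing matrix and the SOS of the sources. These determine the minimum mean square error widely linear estimate $\mathbf G_k\mathbf C_{\mathbf x}^{-1}\mathbf r_{\mathbf x}$ of each term $\mathbf a_ks_k$.

## IV. Uniqueness From Cyclic Configurations

### A. Reformulation of the ICA Problem

Let $\Theta$ be the complex vector space, of dimension $4n+10$, of the pairs $\theta=(\mathbf U,\boldsymbol\Sigma)$ with $\mathbf U\in\mathbb C^{2n\times2}$ and symmetric $\boldsymbol\Sigma\in\mathbb C^{4\times4}$. For $\boldsymbol\theta=(\theta_1,\ldots,\theta_m)$, define

$$\phi(\theta)=(\mathbf I_2\otimes\mathbf U)\boldsymbol\Sigma(\mathbf I_2\otimes\mathbf U)^{\mathrm T},\qquad\Phi(\boldsymbol\theta)=\sum_k\phi(\theta_k).$$

The Zariski closures of their images are irreducible varieties, denoted by $\mathcal X$ and $\mathcal Y$ respectively. A *decomposition* of a matrix is an expression of it as a sum of $m$ points of $\mathcal X$. Finally, let $\mathcal N$ be the space of the matrices

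$$\boldsymbol\Omega(\boldsymbol\tau)=\begin{bmatrix}\mathbf0&\mathbf W\\\mathbf W^{\mathrm T}&\mathbf0\end{bmatrix},\qquad\mathbf W=\sum_{i=1}^n\tau_i(\mathbf e_{2i-1}\mathbf e_{2i}^{\mathrm T}-\mathbf e_{2i}\mathbf e_{2i-1}^{\mathrm T}),\qquad\boldsymbol\tau\in\mathbb C^n.$$

*Lemma 1:* Set $\theta_k=(\chi(\mathbf a_k),\mathbf J_1\mathbf C_k\mathbf J_1^{\mathrm T})$ and $\tau_i=\sigma_i^2/2$. Then

$$\mathbf J_n\mathbf G_k\mathbf J_n^{\mathrm T}=\phi(\theta_k),\qquad\mathbf J_n\mathbf C_{\mathbf x}\mathbf J_n^{\mathrm T}=\Phi(\boldsymbol\theta)+\boldsymbol\Omega(\boldsymbol\tau).$$

Moreover, every generic property of $\boldsymbol\theta\in\Theta^m$ holds for a generic model.

*Proof:* The first identity follows from (1). For the second, write $w_i=\alpha+\eta'\beta$. Properness gives $E|\alpha|^2=E|\beta|^2=\sigma_i^2/2$, and all the other second moments of $\alpha,\beta$ vanish.

The map $(\mathbf a_k,\mathbf C_k)\mapsto\theta_k$ is real linear, and its complex linear extension is an isomorphism onto $\Theta$. A nonzero polynomial on $\Theta^m$ thus gives a nonzero polynomial in the real parameters. Its squared modulus is the polynomial required by Definition 2. ∎

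### B. A Uniqueness Criterion

Let $\mathcal T(\theta)$ be the range of the differential of $\phi$ at $\theta$. The map $\phi$ is unchanged by

$$(\mathbf U,\boldsymbol\Sigma)\mapsto\left(\mathbf U\mathbf B^{-1},\,(\mathbf I_2\otimes\mathbf B)\boldsymbol\Sigma(\mathbf I_2\otimes\mathbf B)^{\mathrm T}\right)\tag{4}$$

for invertible $\mathbf B\in\mathbb C^{2\times2}$. Generic orbits have dimension four, so $\dim\mathcal T(\theta)\leq d$ for every $\theta$.

Let $\mathcal Q=\mathcal Q(\boldsymbol\theta)$ be the space of symmetric matrices $\mathbf Q$ such that $\mathrm{Tr}(\mathbf Q\mathbf R)=0$ for all $\mathbf R\in\sum_k\mathcal T(\theta_k)$. Equivalently, each $\theta_k$ is a critical point of $h_{\mathbf Q}(\theta)=\mathrm{Tr}(\mathbf Q\phi(\theta))$. With the partitions into equal blocks

$$\mathbf Q=\begin{bmatrix}\mathbf P&\mathbf M\\\mathbf M^{\mathrm T}&\mathbf P'\end{bmatrix},\qquad\boldsymbol\Sigma=\begin{bmatrix}\boldsymbol\Sigma_{11}&\boldsymbol\Sigma_{12}\\\boldsymbol\Sigma_{12}^{\mathrm T}&\boldsymbol\Sigma_{22}\end{bmatrix}$$

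the critical point equations are

$$\mathbf U^{\mathrm T}\mathbf P\mathbf U=\mathbf U^{\mathrm T}\mathbf P'\mathbf U=\mathbf U^{\mathrm T}\mathbf M\mathbf U=\mathbf0\tag{5}$$

$$\mathbf P\mathbf U\boldsymbol\Sigma_{11}+\mathbf P'\mathbf U\boldsymbol\Sigma_{22}+\mathbf M\mathbf U\boldsymbol\Sigma_{12}^{\mathrm T}+\mathbf M^{\mathrm T}\mathbf U\boldsymbol\Sigma_{12}=\mathbf0.\tag{6}$$

The critical set is preserved by (4) and by scaling $\mathbf U$. Therefore, the Hessian of $h_{\mathbf Q}$ at $\theta_k$ annihilates the span of the tangent directions of these transformations, which we call the *trivial directions*. If $\mathbf U_k$ has rank two and $\boldsymbol\Sigma_k\neq\mathbf0$, they form a space of dimension five. The differential of $\phi$ maps them to multiples of $\phi(\theta_k)$.

*Definition 3 (Regular and Rigid Points):* The point $\boldsymbol\theta$ is *regular* if $\dim\sum_k\mathcal T(\theta_k)=md$. It is *rigid at $k$* if it is regular and the Hessians at $\theta_k$ of all the functions $h_{\mathbf Q}$, $\mathbf Q\in\mathcal Q$, have a common kernel of dimension at most five.

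*Lemma 2 (after [14]):* Let $m\leq2n-2$. If some point is regular, then a generic $\boldsymbol\theta$ is regular, $\dim\mathcal Y=md$, and $\Phi(\boldsymbol\theta)$ has finitely many decompositions. If some point is rigid at some index, then for generic $\boldsymbol\theta$ the decomposition of $\Phi(\boldsymbol\theta)$ is unique up to order.

*Proof:* See Appendix C. ∎

The point needed in Lemma 2 does not have to come from a quaternion model. The next construction uses this freedom.

### C. Cyclic Configurations

From now on, source indices are taken modulo $m$, and $r=2n-m$.

*Definition 4 (Cyclic Configuration):* Split $\mathbb C^{2n}=\mathcal U\oplus\mathcal B$, where $\mathcal U$ has basis $\mathbf u_0,\ldots,\mathbf u_{m-1}$ and $\dim\mathcal B=r$. Choose vectors $\mathbf b_k\in\mathcal B$ and nonzero numbers $\rho_k$ with distinct squares. The associated *cyclic configuration* is the point $\boldsymbol\theta$ whose $k$th component is given by

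$$\mathbf U_k=[\mathbf u_k,\mathbf v_k],\quad\mathbf v_k=\mathbf u_{k+1}+\mathbf b_k,\qquad\boldsymbol\Sigma_{11}=\mathbf e_1\mathbf e_1^{\mathrm T},\quad\boldsymbol\Sigma_{22}=\mathbf e_2\mathbf e_2^{\mathrm T},\quad\boldsymbol\Sigma_{12}=\rho_k\mathbf e_1\mathbf e_2^{\mathrm T}.$$

The vectors $\mathbf v_k$ are a basis of a second complement $\mathcal V$ of $\mathcal B$, and $\mathbf u_k=\mathbf v_{k-1}-\mathbf b_{k-1}$. Given $\mathbf Q$, we define the linear forms

$$f_k=M(\cdot,\mathbf v_k),\qquad g_k=M(\mathbf u_k,\cdot)$$

and we write $P_0,P_0',M_0$ for the restrictions of $P,P',M$ to $\mathcal B\times\mathcal B$. We abbreviate $P_0(\mathbf b,\mathbf b)$ to $P_0(\mathbf b)$, and likewise for $P_0'$.

*Lemma 3:* In a cyclic configuration, every $\mathbf Q\in\mathcal Q$ satisfies, for all $k$,

$$f_k|_{\mathcal U}=0,\qquad g_k|_{\mathcal V}=0,\qquad P(\cdot,\mathbf u_k)=-\rho_kf_k,\qquad P'(\cdot,\mathbf v_k)=-\rho_kg_k.\tag{7}$$

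The data $f_k|_{\mathcal B}$, $g_k|_{\mathcal B}$, $P_0$, $P_0'$, $M_0$ identify $\mathcal Q$ with the solution space of the $5m$ equations

$$f_k(\mathbf b_k)=0,\qquad2\rho_kf_k(\mathbf b_{k-1})=P_0(\mathbf b_{k-1})\tag{8}$$

$$g_k(\mathbf b_{k-1})=0,\qquad2\rho_kg_k(\mathbf b_k)=-P_0'(\mathbf b_k)\tag{9}$$

$$f_{k-1}(\mathbf b_k)-g_{k+1}(\mathbf b_{k-1})=M_0(\mathbf b_k,\mathbf b_{k-1}).\tag{10}$$

The configuration is regular if and only if these equations are linearly independent.

*Proof:* The two columns of (6) are the last two identities in (7). The symmetry of $P$ and $P'$ then gives

$$\rho_kM(\mathbf u_l,\mathbf v_k)=\rho_lM(\mathbf u_k,\mathbf v_l),\qquad\rho_kM(\mathbf u_k,\mathbf v_l)=\rho_lM(\mathbf u_l,\mathbf v_k).$$

For $k\neq l$, we have $\rho_k^2\neq\rho_l^2$ and hence $M(\mathbf u_k,\mathbf v_l)=0$. (This step parallels the use of distinct circularity coefficients in [3].) For $k=l$, the same equality is part of (5). This proves (7).

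Conversely, any choice of the data, with $P_0$ and $P_0'$ symmetric, defines exactly one $\mathbf Q$ satisfying (7). To see this, write $P$ in the splitting $\mathcal U\oplus\mathcal B$, $P'$ in the splitting $\mathcal V\oplus\mathcal B$, and $M$ on $(\mathcal U\oplus\mathcal B)\times(\mathcal V\oplus\mathcal B)$. For such a $\mathbf Q$, equation (6) holds and $P(\mathbf u_k,\mathbf u_k)=P'(\mathbf v_k,\mathbf v_k)=M(\mathbf u_k,\mathbf v_k)=0$. The other entries of (5) are

$$\begin{aligned}
M(\mathbf v_k,\mathbf v_k)&=-\rho_k^{-1}P(\mathbf v_k,\mathbf u_k)=f_k(\mathbf b_k)\\
M(\mathbf u_k,\mathbf u_k)&=-\rho_k^{-1}P'(\mathbf u_k,\mathbf v_k)=-g_k(\mathbf b_{k-1})\\
P(\mathbf v_k,\mathbf v_k)&=-2\rho_{k+1}f_{k+1}(\mathbf b_k)+P_0(\mathbf b_k)\\
P'(\mathbf u_k,\mathbf u_k)&=2\rho_{k-1}g_{k-1}(\mathbf b_{k-1})+P_0'(\mathbf b_{k-1})\\
M(\mathbf v_k,\mathbf u_k)&=f_{k-1}(\mathbf b_k)-g_{k+1}(\mathbf b_{k-1})-M_0(\mathbf b_k,\mathbf b_{k-1}).
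\end{aligned}$$

They vanish for all $k$ exactly when (8)–(10) hold. Finally, there are $2mr+r(2r+1)$ unknowns, and regularity means that

$$\dim\mathcal Q=2n(4n+1)-md=2mr+r(2r+1)-5m.\qquad∎$$

### D. Rigidity of Cyclic Configurations

Consider a vector $([\delta\mathbf u,\delta\mathbf v],\delta\boldsymbol\Sigma)$ in the common kernel of the Hessians at $\theta_0$. By subtracting a tangent direction of (4), we can assume that

$$\delta\boldsymbol\Sigma_{11}=\mu\,\mathbf e_2\mathbf e_2^{\mathrm T},\qquad\delta\boldsymbol\Sigma_{22}=\mu'\mathbf e_1\mathbf e_1^{\mathrm T},\qquad\delta\boldsymbol\Sigma_{12}=\begin{bmatrix}c_{11}&c_{12}\\c_{21}&c_{22}\end{bmatrix}.$$

Differentiating the two columns of (6) gives, for all $\mathbf Q\in\mathcal Q$ and $\mathbf y\in\mathbb C^{2n}$,

$$P(\mathbf y,\delta\mathbf u)+M(\mathbf y,\rho_0\delta\mathbf v+c_{12}\mathbf v_0)+\mu'P'(\mathbf y,\mathbf u_0)+c_{11}[M(\mathbf y,\mathbf u_0)+M(\mathbf u_0,\mathbf y)]+c_{21}M(\mathbf v_0,\mathbf y)=0\tag{11}$$

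$$P'(\mathbf y,\delta\mathbf v)+M(\rho_0\delta\mathbf u+c_{12}\mathbf u_0,\mathbf y)+\mu P(\mathbf y,\mathbf v_0)+c_{22}[M(\mathbf y,\mathbf v_0)+M(\mathbf v_0,\mathbf y)]+c_{21}M(\mathbf y,\mathbf u_0)=0.\tag{12}$$

A symmetry halves the work. Replacing $(\mathbf u_k,\mathbf v_k,\mathbf b_k,\rho_k)$ by $(\mathbf v_{-k},\mathbf u_{-k},-\mathbf b_{-k-1},\rho_{-k})$ gives another cyclic configuration, which we call the *mirror*. Its space $\mathcal Q$ is obtained by exchanging $\mathbf P$ with $\mathbf P'$ and $\mathbf M$ with $\mathbf M^{\mathrm T}$, which exchanges $f_k$ with $g_{-k}$. If we also exchange $(\delta\mathbf u,\mu,c_{11})$ with $(\delta\mathbf v,\mu',c_{22})$, then (11) and (12) trade places.

*Lemma 4:* A regular cyclic configuration is rigid at $0$ if it has the following two properties.

- (P1) Every solution of (11)–(12) has $\delta\mathbf u\in\mathcal U$, $\delta\mathbf v\in\mathcal V$, and $\mu=\mu'=c_{11}=c_{22}=c_{21}=0$.
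- (P2) If constants $\alpha_l$ satisfy $\sum_l\alpha_lf_l=0$ for all $\mathbf Q\in\mathcal Q$, then they all vanish. The same holds with $g_l$ in place of $f_l$.

*Proof:* By (P1), we can write $\delta\mathbf u=\sum_l\xi_l\mathbf u_l$ and $\delta\mathbf v=\sum_l\zeta_l\mathbf v_l$. Using (7), equations (11) and (12) become

$$\sum_l(\rho_0\zeta_l-\rho_l\xi_l+c_{12}\delta_{l,0})f_l=0,\qquad\sum_l(\rho_0\xi_l-\rho_l\zeta_l+c_{12}\delta_{l,0})g_l=0.$$

All the coefficients vanish by (P2). For $l\neq0$, this gives $\xi_l=\zeta_l=0$, since $\rho_l^2\neq\rho_0^2$. For $l=0$, it gives $c_{12}=0$ and $\xi_0=\zeta_0$. The vector is therefore a multiple of $(\mathbf U_0,\mathbf0)$, which is a trivial direction. ∎

*Lemma 5:* Let $n\geq4$ and $m=2n-3$. There is a cyclic configuration that is rigid at $0$ and whose space $\mathcal Q$ contains matrices $\mathbf Q^{(0)},\ldots,\mathbf Q^{(m-1)}$ with

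$$M^{(k)}(\mathbf u_l,\mathbf u_{l+1})-M^{(k)}(\mathbf u_{l+1},\mathbf u_l)=\delta_{k,l}.\tag{13}$$

*Proof:* See Appendix D. ∎

*Lemma 6:* Let $3\leq n\leq6$ and $m=2n-2$. There is a regular cyclic configuration. For $n=3,4$, it can be chosen rigid at $0$.

*Proof:* See Appendix E. ∎

## V. Conclusion

For generic parameters, the SOS of $n$ quaternion sensors identify almost twice as many sources as the full-column rank theory allows. The exact limit is $2n-3$ for $n\geq7$ without noise, and for $n\geq5$ with independent proper sensor noises of unknown powers. In the noiseless model, only the global uniqueness for $(n,m)=(5,8)$ and $(6,10)$ remains undecided. We have not described the exceptional set explicitly, and the results do not provide an efficient algorithm for the underdetermined case.

## Appendix A
## Proof of Theorem 1

*Part (a).* First let $n=2$. The case $m=1$ is immediate. For $m=2$, we use [1, Theorem 1] in the following form: if $\mathbf A$ has full column rank and no two profiles are rotationally equivalent, then the mixing matrix of every solution with $m$ independent columns equals $\mathbf A$ up to permutation and scale. Generically, $|\psi_{s_1,\eta}|\neq|\psi_{s_2,\eta}|$ and $\mathbf C_{\mathbf x}$ is nonsingular. The latter forces every solution to have an invertible $2\times2$ mixing matrix. Thus $\mathbf A$ is determined, and inverting it determines the source covariances.

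For $n=3,4$, take $m=2n-2$ and use Lemma 6. For $n\geq5$, take $m=2n-3$ and use Lemma 5. In both cases, Lemma 2 gives a nonzero polynomial $F$ such that $F(\boldsymbol\theta)\neq0$ implies that $\boldsymbol\theta$ is regular and $\Phi(\boldsymbol\theta)$ has a unique decomposition.

The same conclusions hold for every $m'<m$. Indeed, fix $\theta_{m'+1},\ldots,\theta_m$ so that $F$ remains a nonzero polynomial in the other arguments. Outside its zero set, a second decomposition of $\sum_{k\leq m'}\phi(\theta_k)$ would give a second decomposition of $\Phi(\boldsymbol\theta)$ after appending the fixed terms. Regularity is inherited because a part of a direct sum is direct.

Lemma 1 now proves (a). Since the sum of the spaces $\mathcal T(\theta_k)$ is direct, the differential used in Corollary 1 is injective.

*Part (b).* This follows from Lemmas 6, 2, and 1.

*Part (c).* Let $m_0=m_*(n)+1$, and keep the sources with indices above $m_0$ fixed. The sum of the first $m_0$ contributions defines a smooth map from $\mathcal M^{m_0}$ to a space of dimension $2n(4n+1)<m_0d$. Its rank is that of a polynomial Jacobian in the parameters $(\mathbf a_k,\mathbf C_k)$, so it is maximal and locally constant at a generic model. By the constant rank theorem, the nearby solutions form a manifold of positive dimension.

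It remains to see that the mixing matrix varies along this manifold. For generic columns, the linear map

$$(\mathbf C_1,\ldots,\mathbf C_{m_0})\mapsto\sum_{k\leq m_0}\mathbf L(\mathbf a_k)\mathbf C_k\mathbf L(\mathbf a_k)^{\mathrm T}\tag{14}$$

is injective. To prove this, one example suffices. Since $m_0\leq2n-1\leq n(n+1)/2$, we can take distinct columns of the forms $\mathbf e_i+\mathbf e_j$ ($i<j$) and $\mathbf e_i$. The off-diagonal $4\times4$ blocks of the sum give the covariances for the first type, and then the diagonal blocks give the rest.

Injectivity persists near the true model, so distinct nearby solutions have distinct ordered lists of quaternion lines. Only finitely many such lists differ from a given one by a permutation, which proves (c).

## Appendix B
## Proof of Theorem 2

*Part (a).* Let $m=2n-3$. Smaller values follow by fixing the extra sources, as in Appendix A. We will show that, for generic $\mathbf R\in\mathcal Y$,

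$$\mathbf R+\boldsymbol\Omega(\boldsymbol\tau)\in\mathcal Y\quad\Longrightarrow\quad\boldsymbol\tau=\mathbf0.\tag{15}$$

By Lemma 1, this forces every solution to have the true noise powers, whatever their values. Lemmas 5 and 2 then give the uniqueness of the contributions.

Write $\mathbf K=\mathbf M-\mathbf M^{\mathrm T}$, so that

$$\mathrm{Tr}(\mathbf Q\boldsymbol\Omega(\boldsymbol\tau))=2\sum_j\tau_jK(\mathbf e_{2j-1},\mathbf e_{2j}).$$

We first claim that, for each $i$, there is a vector $\mathbf y_i$ such that the $n+1$ functionals

$$K(\mathbf e_1,\mathbf e_2),\ \ldots,\ K(\mathbf e_{2n-1},\mathbf e_{2n}),\ K(\mathbf e_{2i-1},\mathbf y_i)\tag{16}$$

are independent on $\mathcal Q(\boldsymbol\theta)$ for generic $\boldsymbol\theta$.

Take the configuration of Lemma 5, and consider the functionals $K(\mathbf p_j,\mathbf q_j)$, $j=1,\ldots,n$, and $K(\mathbf p_1,\mathbf y)$. Since $m\geq n+1$, equation (13) shows that they are independent for $(\mathbf p_j,\mathbf q_j)=(\mathbf u_j,\mathbf u_{j+1})$ and $\mathbf y=\mathbf u_0$. Hence they are independent for generic vectors, and we may assume that $\mathbf p_1,\mathbf q_1,\ldots,\mathbf p_n,\mathbf q_n$ is a basis. Multiply all the $\mathbf U_k$ by a matrix that sends these pairs to the pairs $(\mathbf e_{2j-1},\mathbf e_{2j})$, with the first one going to the $i$th. This gives a regular point at which the functionals (16) are independent. The spaces $\mathcal Q(\boldsymbol\theta)$ form an algebraic vector bundle over the regular points, so independence is an open condition. The claim follows.

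The independence of the first $n$ functionals gives

$$\mathcal N\cap\sum_k\mathcal T(\theta_k)=\{\mathbf0\}\tag{17}$$

for generic $\boldsymbol\theta$. Together with regularity, this is the injectivity used in Corollary 1. It also shows that the image of $\mathcal Y$ modulo $\mathcal N$ has dimension $md$.

Suppose now that (15) does not hold generically. Then the variety

$$\{(\mathbf R,\boldsymbol\tau):\ \mathbf R\in\mathcal Y,\ \boldsymbol\tau\neq\mathbf0,\ \mathbf R'=\mathbf R+\boldsymbol\Omega(\boldsymbol\tau)\in\mathcal Y\}$$

has an irreducible component $\Gamma$ on which $\mathbf R$ takes a dense set of values in $\mathcal Y$. Since $\mathbf R'$ and $\mathbf R$ agree modulo $\mathcal N$, the values of $\mathbf R'$ form a set of dimension at least $md$, and they are also dense.

At a generic point of $\Gamma$, the following statements therefore hold:

- $\mathbf R$ and $\mathbf R'$ are smooth points of $\mathcal Y$.
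- $\mathbf R=\Phi(\boldsymbol\theta)$ for a regular $\boldsymbol\theta$ that satisfies the claim for every $i$.
- The map $(\mathbf R,\boldsymbol\tau)\mapsto\mathbf R'$ has a surjective differential.

Let $\mathcal T=\sum_k\mathcal T(\theta_k)$, which is the tangent space of $\mathcal Y$ at $\mathbf R$. By the last statement, the tangent space at $\mathbf R'$ is contained in $\mathcal T+\mathcal N$.

The variety $\mathcal Y$ is preserved when all the $\mathbf U_k$ are multiplied by the same invertible matrix. Thus, for every $\mathbf Z\in\mathbb C^{2n\times2n}$, the matrix

$$\mathbf Z\cdot\mathbf R=(\mathbf I_2\otimes\mathbf Z)\mathbf R+\mathbf R(\mathbf I_2\otimes\mathbf Z)^{\mathrm T}$$

is tangent to $\mathcal Y$ at $\mathbf R$, and $\mathbf Z\cdot\mathbf R'$ is tangent at $\mathbf R'$. Subtracting, we obtain $\mathbf Z\cdot\boldsymbol\Omega(\boldsymbol\tau)\in\mathcal T+\mathcal N$.

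Choose $i$ with $\tau_i\neq0$, and take $\mathbf Z=\mathbf y_i\mathbf e_{2i}^{\mathrm T}$. Choose $\mathbf Q\in\mathcal Q$ on which the first $n$ functionals in (16) vanish and the last one equals $1$. This $\mathbf Q$ annihilates $\mathcal T+\mathcal N$, but

$$\mathrm{Tr}\big(\mathbf Q\,(\mathbf Z\cdot\boldsymbol\Omega(\boldsymbol\tau))\big)=2\tau_iK(\mathbf e_{2i-1},\mathbf y_i)=2\tau_i\neq0.$$

This contradiction proves (15).

*Part (b).* Repeat the proof of Theorem 1(c) with $m_0=2n-2$, and with the positive noise powers as $n$ additional variables. The Jacobian does not depend on their values. The number of variables exceeds the number of equations by

$$(2n-2)(4n+6)+n-2n(4n+1)=3n-12>0.$$

The map (14) remains generically injective when the noise term is added. Indeed, $m_0\leq n(n-1)/2$, so we can use only columns $\mathbf e_i+\mathbf e_j$ in the example. The off-diagonal blocks then give all the $\mathbf C_k$, and the diagonal blocks give the noise powers.

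## Appendix C
## Proof of Lemma 2

Regularity is an open condition, and it implies $\dim\mathcal X=d$ and $\dim\mathcal Y=md$. The sum map $\mathcal X^m\to\mathcal Y$ then has finite generic fibers, which proves the first statement.

Over the regular points, the spaces $\mathcal Q(\boldsymbol\theta)$ form an algebraic vector bundle. Rigidity at an index is a lower bound on the rank of the stacked Hessians, so it is also an open condition. By permuting the sources, we see that a generic point is rigid at every index. Let $\mathcal O$ be the dense open set of those points that are rigid at every index, have invertible $\boldsymbol\Sigma_k$, and are such that any $\min(m,n)$ of the $\mathbf U_k$ have jointly independent columns.

The image of $\mathcal O$ in $\mathcal X^m$ contains a dense open set. The complement of that set has dimension less than $md$, so its sums are not dense in $\mathcal Y$. Consequently, for generic $\boldsymbol\theta\in\mathcal O$, the matrix $\mathbf R=\Phi(\boldsymbol\theta)$ is a smooth point of $\mathcal Y$, and every decomposition of $\mathbf R$ comes from some $\boldsymbol\theta'\in\mathcal O$. Write $\mathbf R_k=\phi(\theta_k)$ and $\mathbf R_k'=\phi(\theta_k')$.

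For $\boldsymbol\lambda$ near $\mathbf1=(1,\ldots,1)$, consider the smooth point $\mathbf R(\boldsymbol\lambda)=\sum_k\lambda_k\mathbf R_k$ of $\mathcal Y$. Scaling $\boldsymbol\Sigma_k$ by $\lambda_k\neq0$ does not change $\mathcal T(\theta_k)$. Hence, the tangent space of $\mathcal Y$ at $\mathbf R(\boldsymbol\lambda)$ is the fixed space $\mathcal T=\sum_k\mathcal T(\theta_k)$.

Since $\Phi$ is a submersion onto $\mathcal Y$ at $\boldsymbol\theta'$, there is a holomorphic family $\boldsymbol\theta'(\boldsymbol\lambda)$ with $\boldsymbol\theta'(\mathbf1)=\boldsymbol\theta'$ and $\Phi(\boldsymbol\theta'(\boldsymbol\lambda))=\mathbf R(\boldsymbol\lambda)$. All the spaces $\mathcal T(\theta_k'(\boldsymbol\lambda))$ lie in $\mathcal T$. In other words, $\theta_k'(\boldsymbol\lambda)$ is a critical point of $h_{\mathbf Q}$ for all $\mathbf Q\in\mathcal Q(\boldsymbol\theta)=\mathcal Q(\boldsymbol\theta')$.

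Differentiating at $\boldsymbol\lambda=\mathbf1$ shows that $\partial\theta_k'/\partial\lambda_j$ lies in the common kernel of the Hessians. By rigidity, it is a trivial direction, and therefore

$$\mathbf R_j=\frac{\partial\mathbf R}{\partial\lambda_j}\in\mathrm{span}\{\mathbf R_1',\ldots,\mathbf R_m'\}.$$

A combination of the $\mathbf R_k'$ with exactly $p$ nonzero coefficients has the form $\mathbf B\mathbf D\mathbf B^{\mathrm T}$, where $\mathbf D$ is invertible of size $4p$ and $\mathbf B$ has rank $4\min(p,n)$. Its rank is $4p$ if $p\leq n$. If $p>n$, Sylvester's inequality shows that its rank is at least $8n-4p\geq8$. Since $\mathbf R_j$ has rank four, it is a multiple of a single $\mathbf R_k'$.

Finally, the matrices $\mathbf R_j\in\mathcal T(\theta_j)$ are linearly independent by regularity. The correspondence $j\mapsto k$ is thus a permutation, and the equality $\sum_j\mathbf R_j=\sum_k\mathbf R_k'$ forces all the multiples to be $1$.

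## Appendix D
## Proof of Lemma 5

Here $r=3$ and $m\geq5$. In a basis of $\mathcal B$, take $\mathbf b_k=[1,k,k^2]^{\mathrm T}$ and $\rho_k=k+1$ for $k=0,\ldots,m-1$. Any three of the $\mathbf b_k$ form a basis of $\mathcal B$.

*Regularity.* Use as coordinates of $f_k|_{\mathcal B}$ its values at $\mathbf b_{k-1},\mathbf b_k,\mathbf b_{k+1}$, and as coordinates of $g_k|_{\mathcal B}$ its values at $\mathbf b_{k-2},\mathbf b_{k-1},\mathbf b_k$. In each of the equations (8)–(10), the first term involves a coordinate that appears in no other equation. The equations are therefore independent.

*The matrices $\mathbf Q^{(k)}$.* Define $\mathbf Q^{(k)}$ by setting all the data of Lemma 3 to zero except $f_{k-1}$ and $g_{k+1}$, which are given by

$$\begin{aligned}
&f_{k-1}(\mathbf b_{k-2})=f_{k-1}(\mathbf b_{k-1})=0,&&f_{k-1}(\mathbf b_k)=1\\
&g_{k+1}(\mathbf b_k)=g_{k+1}(\mathbf b_{k+1})=0,&&g_{k+1}(\mathbf b_{k-1})=1.
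\end{aligned}$$

Equations (8)–(10) hold, so $\mathbf Q^{(k)}\in\mathcal Q$. Each of these matrices has exactly one nonzero $f_l$ and one nonzero $g_l$, which proves (P2). Moreover,

$$M^{(k)}(\mathbf u_l,\mathbf u_{l+1})=-g_l(\mathbf b_l)=0,\qquad M^{(k)}(\mathbf u_{l+1},\mathbf u_l)=-g_{l+1}(\mathbf b_{l-1})=-\delta_{k,l}$$

which proves (13).

*Property (P1).* Put $\mathbf y=\mathbf u_l=\mathbf v_{l-1}-\mathbf b_{l-1}$ in (11). When $P_0'=M_0=0$, expanding with (7) gives

$$\begin{aligned}
0={}&-\rho_lf_l(\delta\mathbf u)+\rho_0g_l(\delta\mathbf v)+\mu'\left[\rho_{l-1}g_{l-1}(\mathbf b_{-1})+\rho_{-1}g_{-1}(\mathbf b_{l-1})\right]\\
&-c_{11}\left[g_l(\mathbf b_{-1})+g_0(\mathbf b_{l-1})\right]+c_{21}\left[f_{l-1}(\mathbf b_0)-g_1(\mathbf b_{l-1})\right].
\end{aligned}\tag{18}$$

Apply this to $\mathbf Q^{(k)}$ with $l=k+3$. Since $m\geq5$, neither $l$ nor $l-1$ is congruent to $k-1$ or $k+1$. Thus $f_l$, $g_l$, $f_{l-1}$, and $g_{l-1}$ vanish, and

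$$\mu'\rho_{-1}g_{-1}(\mathbf b_{k+2})-c_{11}g_0(\mathbf b_{k+2})-c_{21}g_1(\mathbf b_{k+2})=0.$$

Among the forms $g_j$, only $g_{k+1}$ is nonzero. It vanishes at $\mathbf b_k$ and $\mathbf b_{k+1}$, so $g_{k+1}(\mathbf b_{k+2})\neq0$. The choices $k=-2,-1,0$ give $\mu'=0$, $c_{11}=0$, and $c_{21}=0$, respectively.

Now apply (18) to $\mathbf Q^{(l+1)}$, for which $g_l=0$. We obtain $f_l(\delta\mathbf u)=0$, that is,

$$\delta\mathbf u\in\mathcal U+\mathrm{span}\{\mathbf b_{l-1},\mathbf b_l\}\qquad\text{for all }l.$$

Three consecutive planes $\mathrm{span}\{\mathbf b_{l-1},\mathbf b_l\}$ meet only at zero, and so $\delta\mathbf u\in\mathcal U$.

This argument only used the independence of any three of the $\mathbf b_k$, so it also applies to the mirror. That gives $\mu=c_{22}=0$ and $\delta\mathbf v\in\mathcal V$. Lemma 4 completes the proof.

## Appendix E
## Proof of Lemma 6

Here $r=2$ and $m\in\{4,6,8,10\}$. Write $[\mathbf b,\mathbf b']$ for the determinant of two vectors of $\mathcal B$, and set $t_k=1/(2\rho_k)$.

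*Choice of the vectors.* Generic vectors $\mathbf b_k$ satisfy the following conditions.

- (B1) They are pairwise independent.
- (B2) Any four of the tensors $\mathbf b_k\otimes\mathbf b_{k-1}$ are independent.
- (B3) If $m\leq6$, the $m$ tensors $\mathbf b_{k-1}\otimes\mathbf b_{k-1}\otimes\mathbf b_k$ are independent.

These conditions are open, so it suffices to give a separate example for each independence. Let $\mathbf p,\mathbf q,\mathbf y\in\mathcal B$ be pairwise independent. For (B2), cut the cycle into four arcs that start at the four chosen indices, and let $\mathbf b_k$ take the values $\mathbf p,\mathbf p,\mathbf q,\mathbf q$ on these arcs. This produces all four products of $\mathbf p$ and $\mathbf q$. For (B3), use the cycles $(\mathbf p,\mathbf q,\mathbf p,\mathbf y)$ and $(\mathbf p,\mathbf q,\mathbf y,\mathbf p,\mathbf y,\mathbf q)$. The tensor squares of $\mathbf p,\mathbf q,\mathbf y$ are independent, and each of these three vectors has independent successors in the cycle.

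Fix the $\mathbf b_k$ so that (B1)–(B3) hold for the configuration and for its mirror. The vector $\mathbf t$ will be chosen generic.

*Regularity.* Equations (8) and (9) determine the restrictions to $\mathcal B$

$$f_k=t_kP_0(\mathbf b_{k-1})\frac{[\mathbf b_k,\cdot\,]}{[\mathbf b_k,\mathbf b_{k-1}]},\qquad g_k=-t_kP_0'(\mathbf b_k)\frac{[\mathbf b_{k-1},\cdot\,]}{[\mathbf b_{k-1},\mathbf b_k]}.\tag{19}$$

Then (10) becomes

$$\gamma_kt_{k-1}P_0(\mathbf b_{k-2})+\gamma_k't_{k+1}P_0'(\mathbf b_{k+1})-M_0(\mathbf b_k,\mathbf b_{k-1})=0\tag{20}$$

where $\gamma_k$ and $\gamma_k'$ are nonzero and independent of $\mathbf t$. We must show that this system, with $m$ rows and $3+3+4$ columns, has rank $m$.

For $m=4,6,8,10$, let $I$ be $\emptyset$, $\{0\}$, $\{0,1\}$, $\{0,1,4\}$, respectively. The row sets $I+1$ and $I-1$ are disjoint and leave four other rows. By (B1), we can choose $|I|$ columns of the $P_0$ block with a nonzero minor on the rows $I+1$. Likewise, we choose $|I|$ columns of the $P_0'$ block with a nonzero minor on the rows $I-1$. Adding the four columns of $M_0$ gives an $m\times m$ determinant.

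The variable $t_l$ appears only in row $l+1$ of the $P_0$ block and in row $l-1$ of the $P_0'$ block. In the Laplace expansion along the three blocks, the monomial $\prod_{l\in I}t_l^2$ therefore comes from exactly one term. This term is the product of the two chosen minors and a minor of the $M_0$ block, which is nonzero by (B2). Hence, the configuration is regular for generic $\mathbf t$.

In the rest of the proof, $m\in\{4,6\}$.

*Solutions with $P_0'=0$.* For generic $\mathbf t$ and every $j$, the system (20) still has rank $m$ on the six-dimensional space defined by $P_0'=0$ and $P_0(\mathbf b_j)=0$. For $m=4$, this follows from (B2). For $m=6$, choose two rows $k,k'$ different from $j+2$. The coefficient of $t_{k-1}t_{k'-1}$ in the determinant is then nonzero by (B1) and (B2).

Consequently, the solutions with $P_0'=0$ form a space of dimension $7-m$, and each condition $P_0(\mathbf b_j)=0$ defines a proper subspace of it. Some solution thus has $P_0(\mathbf b_j)\neq0$ for all $j$. This means that the rational map $(P_0,M_0)\mapsto\mathbf t$ given by

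$$t_{k-1}=\frac{M_0(\mathbf b_k,\mathbf b_{k-1})}{\gamma_kP_0(\mathbf b_{k-2})}$$

has dense image. Its restriction to any nonempty open set also has dense image. Therefore, for generic $\mathbf t$, there is a $\mathbf Q\in\mathcal Q$ such that

$$P_0'=0,\qquad P_0(\mathbf b_{-1})\neq0,\qquad P_0(\mathbf b_0)M_0(\mathbf b_1,\mathbf b_1)\neq P_0(\mathbf b_1)M_0(\mathbf b_0,\mathbf b_0).\tag{21}$$

We choose $\mathbf t$ so that all these conclusions hold for the configuration and for its mirror.

*Property (P1).* Take $\mathbf Q$ as in (21). By (19) and (7), all the $g_k$ vanish, so $P'=0$ and $M(\mathbf u,\cdot)=0$ for $\mathbf u\in\mathcal U$. The two forms $P(\cdot,\mathbf u_l)$ and $M(\cdot,\mathbf u_l)$ vanish on $\mathcal U$. By (5), they vanish at $\mathbf v_l$, and hence at $\mathbf b_l$. By (7) and (8), their values at $\mathbf b_{l-1}$ are $-\frac12P_0(\mathbf b_{l-1})$ and $-M_0(\mathbf b_{l-1},\mathbf b_{l-1})$. It follows that

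$$\big(P(\mathbf v_0,\mathbf u_l),\,M(\mathbf v_0,\mathbf u_l)\big)=-\frac{[\mathbf b_l,\mathbf b_0]}{[\mathbf b_l,\mathbf b_{l-1}]}\Big(\tfrac12P_0(\mathbf b_{l-1}),\,M_0(\mathbf b_{l-1},\mathbf b_{l-1})\Big).\tag{22}$$

By (B1) and (21), the two pairs (22) with $l=1,2$ are linearly independent.

For this $\mathbf Q$, equation (11) at $\mathbf u_l$ reads

$$P(\delta\mathbf u,\mathbf u_l)+c_{21}M(\mathbf v_0,\mathbf u_l)=0.$$

The case $l=0$ gives $f_0(\delta\mathbf u)=0$. Since $P_0(\mathbf b_{-1})\neq0$, this means that $\delta\mathbf u\in\lambda\mathbf v_0+\mathcal U$ for some $\lambda$. The cases $l=1,2$ and (22) then give $\lambda=c_{21}=0$. With $\delta\mathbf u\in\mathcal U$, equation (12) at $\mathbf u_l$ becomes

$$\mu P(\mathbf v_0,\mathbf u_l)+c_{22}M(\mathbf v_0,\mathbf u_l)=0$$

and so $\mu=c_{22}=0$. The mirror argument gives $\delta\mathbf v\in\mathcal V$ and $\mu'=c_{11}=0$.

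*Property (P2).* The rank statement for the mirror shows that (20) has rank $m$ in the unknowns $(P_0',M_0)$ alone. Hence, every symmetric form $P_0$ occurs for some $\mathbf Q\in\mathcal Q$. If $\sum_l\alpha_lf_l=0$ throughout $\mathcal Q$, then (19) gives

$$\sum_l\frac{\alpha_lt_l}{[\mathbf b_l,\mathbf b_{l-1}]}\;\mathbf b_{l-1}\otimes\mathbf b_{l-1}\otimes\mathbf b_l=\mathbf0.$$

By (B3), all the $\alpha_l$ vanish. The statement for the $g_l$ follows from the mirror, and Lemma 4 completes the proof.
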